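# Quantised Regret of UCB Learners over a Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a graph play a common stochastic bandit, and each runs UCB1 on the samples of its neighbourhood. Known upper and lower bounds on their total regret can differ by a factor proportional to the number of agents. We prove that, on every graph, the network's regret on each sub-optimal arm is asymptotically an *integer* multiple of that of an isolated agent, almost surely. The integer counts disjoint cliques onto which exploration concentrates. The theorem holds for all Bernoulli arms with positive means, and it fails for deterministic rewards. It yields the exact regret constant on stars, on rooted hierarchies and on balanced complete bipartite graphs. We also construct an $m$-node network in which adding one edge multiplies the asymptotic regret by $(1-o(1))m/18$. Consequently, any regret bound that is monotone under the addition of edges is off by a factor $\Omega(m)$ on some network.

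## I. Introduction

Kolla, Jagannathan and Gopalan [1] introduced a model in which $m$ agents face the same multi-armed bandit, and each sees the actions and rewards of its neighbours in a graph $G$. Their basic policy, UCB-Network, has every agent apply UCB1 [2] to all the samples it has seen.

They bound its regret above and below by multiples $C_G$ and $L_G$ of single-agent bounds. These multiples are $\lfloor m/2\rfloor$ and $m/3$ on a circle, and $m-1$ and $1$ on a star. Their refined lower bound for the star requires the number of leaves to grow with the horizon.

The gap arises because exploration can be shared in many ways. On a circle, each agent could do a third of the work of an isolated agent, or every second agent could do all of it. On a star, the hub could explore for everybody, or each leaf could explore for itself. Which of these arrangements can UCB-Network sustain? Could a better measure of connectivity close the gap?

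### A. Our Contributions

First, we show that reward noise destroys every arrangement in which an exploring agent has two non-adjacent exploring neighbours. The explorers therefore form disjoint cliques, each doing the work of exactly one isolated agent. This makes the regret multiple an integer (Theorem 1).

Second, we show that hubs stop exploring (Theorem 2). On every fixed star with $m\ge3$ nodes the multiple is exactly $m-1$, so the factor $C_G$ of [1] is attained almost surely.

Third, we give two networks that differ in one edge and whose multiples are $6$ and $m/3+2$ with high probability (Theorem 3). Hence the gap cannot be closed by any parameter that is non-increasing under the addition of edges.

All these results concern a fixed network as the horizon tends to infinity. We claim no rate of convergence.

### B. Related Work

For one agent, strong laws for UCB are due to Cowan and Katehakis [3] and Fan and Glynn [4]. We follow [4] in writing the relevant statistic as a random walk plus an iterated-logarithm remainder.

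On networks, Celis and Salehi [5] bound an individual's regret, and Madhushani et al. [6] bound the total regret using clique covers. Lykouris, Tardos and Wali [7] prove independence-number bounds for UCB with side observations among arms. We do not claim the corresponding upper bound in Theorem 1 as new. Jung, Kannan and Lutz [8] design free riders with bounded regret, whereas our free riders run the same policy as everyone else. Liu, Chen and Zhang [9] observed with two players that extra communication rounds can increase regret.

The arrangements described above are Nash equilibria of the public goods game of Bramoullé and Kranton [10]. Its potential [11] is built from the Motzkin–Straus quadratic form [12]. Stability under best-response dynamics is studied in [10], [11] and by Bervoets and Faure [13]. The potential, and the idea that stability favours specialisation, come from this literature. The principle that noise excludes unstable limits is familiar from Pemantle [14] and from reinforced random walks [15].

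Those stability results do not apply directly here. UCB responds discontinuously to the state, the equilibria form continua, and only agents currently playing an arm generate noise for it. Our main task is to exclude equilibria despite these features.

*Organization.* Section II fixes the model. Sections III–V state the three theorems and their consequences, and Section VI concludes. The theorems are proved in the appendices.

## II. System Model

Let $G=(V,E)$ be an undirected graph on $m$ nodes. Let $\mathcal N(v)$ consist of $v$ and its neighbours, and let $A$ be the adjacency matrix with ones on the diagonal. For $x\ge0$ write $|x|=\sum_vx_v$. We denote the independence number by $\alpha(G)$ and the fractional domination number by
$$\gamma_f(G)=\min\{|x|:x\ge0,\ Ax\ge\mathbf 1\}.$$
Up to rounding of sample counts, $\gamma_f(G)$ is the constant $L_G$ of [1].

There are $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_j$. The optimal arm $*$ is unique, and $\Delta_j=\mu^*-\mu_j$. Every play yields an independent sample.

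Let $T_j^v(t)$ count the plays of arm $j$ by $v$ in the first $t$ rounds. Node $v$ has then seen $m_j^v(t)=\sum_{v'\in\mathcal N(v)}T_j^{v'}(t)$ samples of arm $j$, with average $\hat\mu_j^v(t)$. The network regret is $R^G(n)=\sum_{v,j}\Delta_jT_j^v(n)$.

Under **UCB-Network**, every node plays arm $t$ in round $t\le K$. In round $t+1>K$, node $v$ plays the arm maximising the index
$$\hat\mu_j^v(t)+\sqrt{2\ln t/m_j^v(t)},$$
with ties going to the lowest-numbered arm.

Our theorems use the following assumption.

*[A1]* Each sub-optimal arm $j$ returns a reward above $(\mu_j+\mu^*)/2$ with positive probability.

Every Bernoulli instance with positive means satisfies [A1].

An isolated agent plays a sub-optimal arm $i$ asymptotically $2\ln n/\Delta_i^2$ times. We use this as the unit of work and define the *exploration profile*
$$x_i(n)=\left(\frac{\Delta_i^2\,T_i^v(n)}{2\ln n}\right)_{v\in V}.$$

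**Definition 1** [Equilibrium]. A vector $x\ge0$ is an *equilibrium* if $Ax\ge\mathbf1$, and $(Ax)_v=1$ whenever $x_v>0$.

**Definition 2** [Clique equilibrium]. An equilibrium is a *clique equilibrium* if every connected component of the subgraph induced by its support is a clique.

Each such clique has mass one, so $|x|$ equals the number of cliques.

## III. The Regret of the UCB-Network Policy

**Theorem 1.** *Suppose [A1] holds and $G$ follows UCB-Network. For each sub-optimal arm $i$ there is an integer-valued random variable $\kappa_i$, with $\gamma_f(G)\le\kappa_i\le\alpha(G)$, such that the following hold.*

*(i) Almost surely, every limit point of $x_i(n)$ is a clique equilibrium with exactly $\kappa_i$ cliques.*

*(ii) Almost surely and in $L^1$,*
$$\frac{R^G(n)}{\ln n}\longrightarrow\sum_{i:\Delta_i>0}\frac{2\kappa_i}{\Delta_i}.$$

*(iii) Almost surely, a node $v$ with $(Ax)_v>1$ at every limit point $x$ plays arm $i$ finitely often.*

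*Proof.* See Appendix E, which uses Appendices A–D.

*Proof sketch.* On a logarithmic clock, each node has a surplus of evidence against arm $i$, and it plays the arm when this surplus runs out. Suppose that an exploring node $c$ has non-adjacent exploring neighbours $a$ and $b$. We first show that the three surpluses are usually small at the same time. A run of lucky rewards at $c$ then draws $a$ and $b$ into playing the arm. This displaces the system in the direction $\mathbf 1_a+\mathbf 1_b-2\,\mathbf 1_c$, on which the quadratic form of $A$ is negative. A monotonicity argument shows that after such a displacement the limiting multiple must exceed $\kappa_i$, which is a contradiction.

### A. Application to typical networks

Integrality alone can determine the regret. We assume [A1] in all corollaries.

**Corollary 1.** *On an $m$-node circle, $\lceil m/3\rceil\le\kappa_i\le\lfloor m/2\rfloor$. For $m=4,5,7$, the upper value is attained almost surely.*

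**Corollary 2.** *On $K_{d,d}$ with $d\ge2$, almost surely $\kappa_i=d$, and one whole side plays arm $i$ finitely often. Each side is the free rider with probability $1/2$.*

*Proof.* If the support of a clique equilibrium meets both sides, it is connected and hence is a single edge. A node outside this edge then sees mass below one, which is impossible. So the only clique equilibria are the indicators of the two sides.

Successive profiles differ by $o(1)$, so the profile converges to one of these two vectors. Theorem 1(iii) and symmetry complete the proof. ∎

Some noise assumption is necessary.

**Proposition 1.** *If all rewards are deterministic and $G$ is $d$-regular, then $|x_i(n)|\to m/(d+1)=\gamma_f(G)$.*

*Proof.* By induction on the round, all nodes act identically. By Lemma 3 in Appendix B, which does not use [A1], all limit points are equilibria. The only constant equilibrium is $\mathbf1/(d+1)$. ∎

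On $K_{d,d}$ the multiple is thus below $2$ for deterministic rewards, and it equals $d$ for Bernoulli rewards with the same positive means.

## IV. A Lower Bound for Networks with Hubs

On a star, the profile in which only the hub explores is a clique equilibrium. The next theorem excludes it.

**Theorem 2.** *Suppose [A1] holds, and let $a,b$ be distinct non-adjacent neighbours of $c$. Almost surely, if every node of $(\mathcal N(a)\cup\mathcal N(b))\setminus\mathcal N(c)$ plays the sub-optimal arm $i$ finitely often, then $T_i^c(n)=o(\ln n)$.*

*Proof.* See Appendix E.

A *rooted hierarchy* is obtained from a rooted tree by joining each node to all of its descendants. The root sees everyone, so $\gamma_f=1$.

**Corollary 3.** *On a rooted hierarchy with $k$ leaves, almost surely $\kappa_i=k$, and every node above two or more leaves has finite total regret. In particular, on every fixed star with $m\ge3$ nodes,*
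$$\lim_{n\to\infty}\frac{\mathbb E[R^G(n)]}{\ln n}=(m-1)\sum_{i:\Delta_i>0}\frac2{\Delta_i}.$$

*Proof.* If $c$ lies above two leaves $a,b$, then $\mathcal N(a)\cup\mathcal N(b)\subseteq\mathcal N(c)$. So $x_c=0$ at every limit point $x$.

Group the remaining nodes by the unique leaf at or below them. The constraint at each leaf forces its group to have mass at least one. Hence $\kappa_i\ge k=\alpha(G)$. A node above two leaves sees two whole groups, so Theorem 1(iii) applies to it. ∎

## V. The Cost of One Additional Edge

Fix a bandit instance satisfying [A1]. Let $\bar\kappa(G)$ be the limit of $\mathbb E[R^G(n)]$ divided by the expected regret of one isolated agent. By Theorem 1, this limit exists and lies in $[1,m]$.

Define $G_q$ on $m=3q+6$ nodes as follows. Take a complete tripartite graph with parts $P_1,P_2,P_3$ of size $q$. For each $k$, add two *guards* $g_k,g_k'$, each adjacent exactly to the nodes of $P_k$. Let $G_q^+$ be $G_q$ with the edge $g_1g_1'$ added.

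**Theorem 3.** *With probability $1-e^{-\Omega(q)}$, all $\kappa_i$ equal $6$ on $G_q$. With probability $1-e^{-\Omega(q)}$, all $\kappa_i$ equal $q+4$ on $G_q^+$. Hence, as $q\to\infty$,*
$$\bar\kappa(G_q)=6+o(1),\qquad \bar\kappa(G_q^+)=q+4+o(1).$$

*Proof.* See Appendix F.

In $G_q$, the two guards duplicate each other's work, so the nodes of $P_1$ see twice what they need. Once joined, the guards stop duplicating it. They then become hubs in the sense of Theorem 2, and all $q$ nodes of $P_1$ end up exploring separately. Since $1\le\bar\kappa\le m$, the ratio in Theorem 3 has the largest possible order.

**Corollary 4.** *Let $f$ be a graph parameter that never increases when an edge is added.*

*(i) If $f\ge\bar\kappa$ on all graphs, then $f(G_q)\ge(1-o(1))\frac m{18}\,\bar\kappa(G_q)$.*

*(ii) If $f\le\bar\kappa$ on all graphs, then $f(G_q^+)\le(1+o(1))\frac{18}m\,\bar\kappa(G_q^+)$.*

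Both parts follow from $f(G_q)\ge f(G_q^+)$. The independence, clique cover, domination and fractional domination numbers are all monotone in this sense.

## VI. Concluding Remarks

With noisy rewards, UCB-Network concentrates exploration on disjoint cliques, and its asymptotic regret counts those cliques. This count need not fall as connectivity grows.

Three questions remain open. Does the profile converge on every graph, with all nodes outside the cliques stopping altogether? What is the law of $\kappa_i$ on a long circle? How long do the excluded arrangements survive? Our argument relies on rare runs of rewards, so this time may be very large.

## Appendix A

We first rewrite the policy in terms of random walks. Give every pair (node, arm) its own i.i.d. stream of rewards, read one entry per play. At any stopping time, the unread parts are again independent i.i.d. streams, independent of the past. The actions of round $t+1$ are determined at time $t$.

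The *score* of a reward $X$ from a sub-optimal arm $j$ is
$$\xi=1+2(\mu_j-X)/\Delta_j.$$
Scores have mean one and satisfy $|\xi|\le B:=1+2/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest positive gap. Assumption [A1] says that $\mathbb P(\xi<0)>0$. It is first used in Appendix D.

Fix a sub-optimal arm $i$, put $\Delta=\Delta_i$, and define the *clock* $u_t=2\ln t/\Delta^2$. Let $T_v[t]=T_i^v(t)$, and let $S_v[t]$ be the sum of the scores of these plays. Define the *surplus* $W$ and a correction $\psi$ by
$$W[t]=AS[t]-u_t\mathbf1,\qquad \psi_v[t]=\frac{\big(A(S[t]-T[t])\big)_v^2}{4\,(AT[t])_v}.$$
The surplus for another sub-optimal arm $j$ is denoted $W^{(j)}$.

For $u\in[u_t,u_{t+1})$, put $T(u)=T[t]$, $S(u)=S[t]$ and $W(u)=AS(u)-u\mathbf1$. We call $t$, and these values of $u$, *quiet* if all nodes play the optimal arm in round $t+1$.

In pathwise estimates, the constant $C$ and the symbols $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

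**Lemma 1.** *The variables $R^G(n)/\ln n$, $n\ge2$, are dominated by an integrable random variable. Almost surely, the following hold for all $v$ and all large $t$ and $u$.*

*(a) At most $C\ln t$ times up to $t$ are not quiet. Also $T_v[t]\le Cu_t$ and $S_v[t]=T_v[t]+o(u_t)$.*

*(b) If $v$ plays $i$ in round $t+1$, then $W_v[t]+\psi_v[t]\le0$. If it plays $*$, then $W_v[t]+\psi_v[t]\ge-o(1)$.*

*(c) $0\le\psi_v[t]\le C\ln\ln u_t$ and $|\psi_v[t+1]-\psi_v[t]|\le u_t^{-1/3}$.*

*(d) For every $0\le t'\le t$,*
$$S_v[t]-S_v[t']\ge\tfrac12(T_v[t]-T_v[t'])-C\ln(T_v[t]+2).$$
*In particular, $S_v\ge-C$.*

*(e) The non-quiet clock values have finite Lebesgue measure. We have $W_v(u)\ge-C\ln u$, and $W_v(u)\ge-C\ln\ln u$ if $u$ is quiet.*

*Proof.* List the samples of arm $j$ seen by $v$ in order of arrival, breaking ties by node label. They form an initial segment of an i.i.d. sequence, and at most $mt$ have arrived by time $t$. Hoeffding's inequality and a union bound give
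$$\mathbb P\Big(|\hat\mu_j^v(t)-\mu_j|\ge\sqrt{2\ln t/m_j^v(t)}\Big)\le2mt^{-3}.$$
So the number $N_0$ of times at which this event occurs for some $v,j$ has finite mean. At any other time, playing a sub-optimal arm $j$ requires $m_j^v(t)\le8\ln t/\Delta_j^2$. Thus
$$T_j^v(n)\le8\ln n/\Delta_j^2+2+N_0.$$
This proves the domination and the first two claims of (a). It also shows that every node's index for $*$ eventually lies in $[\mu^*,\mu^*+t^{-1/3}]$.

Put $N=(AT[t])_v$. At a large quiet time the index of $i$ is at most $2$, so $N\ge\frac12\ln t$. Every large $t$ is preceded by a quiet time within $C\ln t$ rounds. Hence $N$ is of order $u_t$.

The law of the iterated logarithm gives $\|S[t]-T[t]\|_\infty\le C\sqrt{u_t\ln\ln u_t}$. Since $S$ and $T$ have bounded increments, this proves (c) and completes (a).

Put $e=(A(S[t]-T[t]))_v/(2N)$, which tends to zero. The index of $i$ at $v$ equals $\mu^*+\Delta(\sqrt{u_t/N}-1-e)$, and
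$$N(1+e)^2-u_t=W_v[t]+\psi_v[t].$$
Comparing with the index of $*$ proves (b).

For (d), choose $\lambda>0$ with $\mathbb E\exp(-\lambda(\xi-\frac12))\le1$ for every sub-optimal arm. In any stream, and for $k'<k$,
$$\mathbb P\Big(\sum_{k'<l\le k}(\xi_l-\tfrac12)\le-\tfrac3\lambda\ln(k+2)\Big)\le(k+2)^{-3}.$$
These probabilities are summable over pairs $k'<k$, so Borel–Cantelli gives (d).

Finally, $u_{t+1}-u_t=O(1/t)$, so (a) gives the measure claim in (e). Parts (b) and (c) give the bound at quiet values. The last quiet time precedes any large $t$ by $o(1)$ on the clock, so (d) gives the general bound. ∎

## Appendix B

This appendix shows that exploring nodes have small surplus on average. We need a way to round approximate equilibria. Write $w^x=Ax-\mathbf1$, and let $y^+$ denote the coordinatewise positive part of $y$.

**Lemma 2.** *Equilibria have only finitely many totals $|x|$. Moreover, there are $\theta,\delta_0\in(0,1)$, depending only on $G$, with the following property. Let $0<\delta\le\delta_0$, $y\in\mathbb R^V$ and $w=Ay-\mathbf1$. If $y,w\ge-\delta\mathbf1$ and $y^+\cdot w^+\le\delta$, then some equilibrium $x$ satisfies $\|x-y\|_\infty\le\delta^\theta$, $w^x\le2w^+$, and*
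$$x\cdot w^++y^+\cdot w^x\le(1+\delta^\theta)\,y^+\cdot w^+.\tag{1}$$

*Proof.* Equilibria $x,x'$ with the same support satisfy $|x|=x\cdot Ax'=|x'|$. This proves the first claim.

Put $\theta=3^{-2m-2}$. The numbers $\delta^{3^{-k}}$, $1\le k\le2m+2$, delimit $2m+1$ intervals of the form $(\tau^3,\tau]$. One of these contains none of the $2m$ coordinates of $y$ and $w$. Fix its $\tau$, so that $\delta\le\tau^3$ and $\tau\le\delta^\theta$.

Call a coordinate *small* if it is at most $\tau^3$. For each $v$, at least one of $y_v,w_v$ is small, since otherwise $y_vw_v>\delta$. Consider the linear system
$$x\ge0,\quad w^x\ge0,\quad x_v=0\ \text{ for small }y_v,\quad w_v^x=0\ \text{ for small }w_v.$$
Its solutions are equilibria, and $y$ violates each constraint by at most $\tau^3$.

There are finitely many such systems, and each infeasible one has a positive minimum violation. So our system is feasible when $\delta_0$ is small. Hoffman's theorem [16] bounds the distance to the solution set of a feasible linear system by a constant times the largest violation. Decreasing $\delta_0$ if necessary, we obtain a solution $x$ with $\|x-y\|_\infty\le\tau^2$ and $\|w^x-w\|_\infty\le\tau^2$.

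Coordinates that are not small exceed $\tau$. Hence $x\le(1+\tau)y^+$ and $w^x\le(1+\tau)w^+$. Since $x$ and $w^x$ have disjoint supports, (1) follows. ∎

From now on let $y=S(u)/u$, $w=W(u)/u$ and $\Gamma(u)=y^+\cdot w^+$. Also put $\sigma(u)=\mathbf1\cdot S(u)$ and
$$Q(u)=S(u)\cdot AS(u)-2u\sigma(u)+2\int_0^u\sigma(r)\,dr.$$

**Lemma 3.** *Almost surely, $|T(u)|/u$ has a limit $\kappa\le m$, and every limit point of $T(u)/u$ is an equilibrium. Moreover, $Q(u)\le Cu$ for large $u$, and for every $\varepsilon\in(0,1)$,*
$$J(u):=\int_u^\infty\Gamma(r)\,\frac{dr}r=O(u^{-1+\varepsilon}).$$

*Proof.* The function $Q$ is constant between jumps of $S$. When $S$ jumps by $\zeta$ at $u$, it changes by $2\zeta\cdot W(u-)+\zeta\cdot A\zeta$. By Lemma 1 there are $O(u)$ plays up to $u$, and eventually each playing node has $-C\ln u\le W_v(u-)\le0$. Thus $|Q(u)|\le Cu\ln u$.

To sharpen the upper bound, write each score in $\zeta\cdot W(u-)$ as $1+(\xi-1)$. The first parts eventually contribute non-positive terms. The second parts form a square-integrable martingale $M$ with predictable variation $\langle M\rangle=O(u\ln^2u)$. The martingale strong law [17] gives $M=O(1+\langle M\rangle^{2/3})=o(u)$ almost surely. Hence $Q(u)\le Cu$.

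Let $\phi(u)=2u^{-2}\int_0^u\sigma$. Lemma 1 gives $y\cdot w=\Gamma+O(\ln u/u)$. Using $S\cdot AS=u\sigma+S\cdot W$ in the definition of $Q$, we get
$$\frac\sigma u=\phi+\Gamma+O\Big(\frac{\ln u}u\Big),\qquad \phi'=\frac2u\Big(\frac\sigma u-\phi\Big)=\frac{2\Gamma}u+O\Big(\frac{\ln u}{u^2}\Big).\tag{2}$$
Since $\phi$ is bounded and $\Gamma\ge0$, the function $\phi$ has a limit $\kappa$, and $J$ is finite. Integrating (2) gives
$$\kappa-\sigma/u=2J-\Gamma+O(\ln u/u).\tag{3}$$

We have $\int_0^u|T|=\kappa u^2/2+o(u^2)$. As $|T|$ is non-decreasing, it follows that $|T(u)|/u\to\kappa$. Then (2) gives $\Gamma\to0$, so all limit points are equilibria. Their coordinates are at most one, so $\kappa\le m$.

Now apply Lemma 2 with $\delta=\Gamma(u)+C\ln u/u$. The resulting equilibrium has $|x|=\kappa+o(1)$. There are finitely many totals, so $|x|=\kappa$ for large $u$. By the symmetry of $A$ and (1),
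$$\kappa-\sigma/u=y\cdot w^x-x\cdot w\le(1+o(1))\Gamma+O(\ln u/u).$$
With (3), this gives $(1-\varepsilon)J\le\Gamma+C\ln u/u$ for large $u$. Since $\Gamma=-uJ'$ almost everywhere,
$$(u^{1-\varepsilon}J)'\le Cu^{-1-\varepsilon}\ln u.$$
The right side is integrable, which proves the last claim. ∎

**Lemma 4.** *Almost surely, for every node $v$ and every $\eta>0$,*
$$\int_0^sW_v(u)^+\,du=o(s\ln s)$$
*as $s\to\infty$ through values with $T_v(s)\ge\eta s$.*

*Proof.* Fix $0<\varepsilon<\theta/2$ and put $\delta=s^{-1+\varepsilon}$. For large $s$, Lemma 1(e) and Lemma 3 (with $\varepsilon/2$) provide a quiet $r\in[s,2s]$ with $\Gamma(r)\le\delta$.

Apply Lemma 2 to $y=S(r)/r$, and let $z=S(r)-rx$. By (1) and the quietness of $r$,
$$z\cdot Az=r^2(y\cdot w-x\cdot w-y\cdot w^x)\ge-r^2\delta^{1+\theta}-Cr\ln\ln r\ge-Cs\ln\ln s.\tag{4}$$
We also have $x\cdot W(u)=\sigma(u)+S(u)\cdot w^x-u|x|$ and $x\cdot Ax=|x|$. Expanding $z\cdot Az$ therefore gives the identity
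$$z\cdot Az=Q(r)-2\int_0^rx\cdot W(u)\,du-2\int_0^r(S(r)-S(u))\cdot w^x\,du.\tag{5}$$

By Lemma 1(d), the last integrand is at least $-C\sum_{v'}w^x_{v'}\ln(T_{v'}(r)+2)$. We bound each term of this sum for large $s$.

- If $T_{v'}(r)\le s^{2\varepsilon}$, the term is at most $C\varepsilon\ln s$, because $w^x_{v'}\le m$.
- Otherwise $y_{v'}\ge s^{2\varepsilon-1}/6$ by Lemma 1(d). Then $w^x_{v'}\le2\delta/y_{v'}\le12s^{-\varepsilon}$, and the term is $o(1)$.

Combining (4), (5) and $Q(r)\le Cr$ gives
$$\int_0^rx\cdot W(u)\,du\le(C\varepsilon+o(1))\,s\ln s,$$
where $C$ does not depend on $\varepsilon$. By Lemma 1(e), the negative parts of $W$ contribute only $O(s\ln\ln s)$ to this integral. If $T_v(s)\ge\eta s$, then $x_v\ge\eta/3$ for large $s$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix C

The next lemma turns the surplus at a single time into a lower bound on $\kappa$.

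Call a time $\tau$ *$\ell$-regular* if, for every node, the scores $\xi_1,\xi_2,\dots$ of arm $i$ that it has not read by time $\tau$ satisfy
$$\Big|\sum_{l\le k}(\xi_l-1)\Big|\le(\ell+k)^{2/3}\quad\text{for all }k.$$
For a stopping time $\tau$, Hoeffding's inequality gives
$$\mathbb P(\tau<\infty,\ \tau\text{ not $\ell$-regular})\le2m\sum_{k\ge1}e^{-(\ell+k)^{1/3}/(2B^2)}=O(\ell^{-2}).\tag{6}$$

**Lemma 5.** *On almost every sample path, the following holds for every sequence of tuples $(\tau,\ell,L,p)$ with $\tau,\ell\to\infty$. Suppose that $\tau$ is $\ell$-regular, $\ln u_\tau\le2\ell$ and $L\in[\ell,2\ell]$. Suppose also that $p\ge0$, $|p|=O(\ell)$ and $Ap\le W[\tau]+L\mathbf1$. Then*
$$\kappa\ge\frac{p\cdot Ap-2p\cdot W[\tau]}{(L+1)^2}-o(1).$$

*Proof.* Put $w^0=W[\tau]+L\mathbf1-Ap\ge0$. For $r\ge L$, let $u=u_\tau+r-L$ and
$$\nu(r)=p+T(u)-T[\tau],\qquad\omega(r)=w^0+A\nu(r)-r\mathbf1.$$
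Regularity gives $\|W(u)-\omega(r)\|_\infty\le m(\ell+\|\nu(r)\|_\infty)^{2/3}$.

If $\nu_v$ jumps at $r$, then $W_v(u-)\le0$. Since $w^0$ and $\nu$ are non-negative,
$$\nu_v(r-)\le r+m(\ell+\|\nu(r-)\|_\infty)^{2/3}.$$
Induction on the jumps gives $\|\nu(r)\|_\infty\le Cr$, with $C$ uniform along the sequence. Therefore $\|W-\omega\|_\infty\le Cr^{2/3}$, and $\omega_v(r-)\le Cr^{2/3}$ at each jump of $\nu_v$.

For large $\tau$ and $r\ge L+1$, the interval $[u-1,u]$ contains a quiet value. There $W\ge-C\ln\ln u\ge-Cr^{2/3}$ in every coordinate, because $u\le e^{2r}+r$. As $\nu$ is non-decreasing, it follows that $\omega(r)\ge-Cr^{2/3}\mathbf1$.

Let $\Pi=\nu\cdot A\nu+2w^0\cdot\nu$. When $\nu$ jumps by a zero-one vector $\chi$ at $r$, the function $\Pi$ increases by at most $(2r+Cr^{2/3})|\chi|$. Summation by parts gives
$$\Pi(r)\le\Pi(L)+2r|\nu(r)|-2L|p|-2\int_L^r|\nu|+Cr^{5/3}.$$
For $r\ge L+1$ we also have
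$$\Pi(r)\ge\nu\cdot(w^0+A\nu)\ge r|\nu(r)|-Cr^{5/3}.$$

Define $Z(r)=2L|p|-\Pi(L)+2\int_L^r|\nu|$. The last two displays show that $Z\le rZ'/2+Cr^{5/3}$, that is, $(Z/r^2)'\ge-Cr^{-4/3}$. By Lemma 3, $Z(r)/r^2\to\kappa$ as $r\to\infty$. Hence
$$\kappa\ge Z(L+1)/(L+1)^2-CL^{-1/3}.$$
Finally, $Z(L+1)\ge Z(L)=p\cdot Ap-2p\cdot W[\tau]$. ∎

## Appendix D

We now use reward noise to produce a surplus to which Lemma 5 applies.

**Lemma 6.** *Suppose [A1] holds, and let $a,b$ be distinct non-adjacent neighbours of $c$. Almost surely, there is no sequence of powers of two $s\to\infty$ along which*
$$\liminf\frac{T_c(s)}s>0\quad\text{and}\quad\int_0^s(W_a^++W_b^+)\,du=o(s\ln s).\tag{7}$$

*Proof.* Choose $\beta\in(0,1)$ such that $\mathbb P(\xi\le-\beta)\ge\beta$ and $\mathbb P(\xi\ge1)\ge\beta$ for every sub-optimal arm. Call such scores *low* and *high*, respectively.

Fix a set $U\subseteq V$ and a rational $\rho\in(0,1)$ with $\rho<\beta/(16m\ln(1/\beta))$. There are countably many choices, so the almost sure statements below hold for all of them at once. For a power of two $s$, put
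$$\ell=\ln s,\qquad\varepsilon=\frac{\rho^2}{10mK},\qquad D=\lceil4\rho\ell/\beta\rceil.$$
Call a time $t\ge K$ with $u_t\le s$ an *opportunity* if:

- (O1) $c$ plays $i$ in round $t+1$, and $T_c[t]\ge2\rho s$;
- (O2) $W_v[t]\le\varepsilon\ell$ for all $v\in U$;
- (O3) $W_v^{(j)}[t]\ge-\varepsilon\ell$ for all nodes $v$ and all sub-optimal arms $j$, including $i$.

Whether $t$ is an opportunity is determined at time $t$.

*Step 1: Many opportunities produce a successful trial.* A *trial* from an opportunity $t$ consists of the next $2D$ rounds. Let $z$ denote the running change in $S$ since time $t$. Each node has a target $h_v$.

- In the first $D$ rounds, $h_c=-2\rho\ell$, and $h_v=-B$ for $v\ne c$.
- In the last $D$ rounds, $h_a=h_b=\rho\ell$, and the other targets are unchanged.

The trial *succeeds* if two conditions hold. First, every play of $i$ by a node $v$ gives a low score if $z_v>h_v$ just before the play, and a high score otherwise. Second, every play of another sub-optimal arm gives a high score. Given the past, success has probability at least $\beta^{2mD}$, which is at least $s^{-1/2}$ for large $s$.

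Start a trial at the first opportunity, another at the first opportunity once that trial has ended, and so on. The probability that the first $\lceil s^{2/3}\rceil$ trials all take place and fail is at most $\exp(-s^{1/6})$. The end of the first successful trial is a stopping time, so (6) applies to it.

Both bounds are summable over powers of two, and each trial uses up at most $2D$ opportunities. So, almost surely, for all large $s$:

> If there are at least $s^{3/4}$ opportunities, then some trial succeeds and ends at an $\ell$-regular time.

*Step 2: Condition (7) produces many opportunities.* Cut the clock axis into consecutive windows of length $\varepsilon\ell/4$. The *block* of a window consists of that window and its two neighbours.

Within a block in $[0,2s]$, each node plays each sub-optimal arm at most $C\ell$ times. Indeed, by Lemma 1 its surplus starts above $-C\ell$, gains at least $k/2-C\ell$ over $k$ plays, and is at most $C$ before any play.

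Call a window *calm* if the following holds for every node and sub-optimal arm: among the first $\lfloor\ell^2\rfloor$ scores unread at the start of the block, no consecutive run sums to less than $-\sqrt\ell$. A window fails to be calm with probability at most $mK\ell^4e^{-\lambda\sqrt\ell}$. This bound is summable over powers of two. So, almost surely, the fraction of windows in $[0,s]$ that are not calm tends to zero.

Now suppose that (7) holds along some sequence. Pass to a subsequence on which $T(s)/s\to x$. Take $U=\operatorname{supp}(x)\cup\{a,b\}$, and take $\rho$ small enough that eventually $T_c(s)\ge4\rho s$. By Lemma 4 and (7),
$$\int_0^s\sum_{v\in U}W_v^+\,du=o(s\ell).$$

Call a window *good* if it is calm, its block lies in $[\sqrt s,s]$, and the next window contains a value $u$ with $W_v(u)\le\varepsilon\ell/4$ for all $v\in U$. All but $o(s/\ell)$ windows in $[0,s]$ are good.

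If $u_t$ lies in a good window, comparison with this $u$ gives
$$W_v[t]\le\tfrac34\varepsilon\ell+m\sqrt\ell\qquad(v\in U).$$
Comparison with the last quiet time, which lies in the same block, gives
$$W_v^{(j)}[t]\ge-C\ln\ell-m\sqrt\ell\qquad\text{for all }v,j.$$
So (O2) and (O3) hold in good windows for large $s$. At least $2\rho s-1$ times satisfy (O1), and only $o(s)$ of them lie outside good windows.

By Step 1, for every large $s$ in our sequence there is a successful trial that starts at an opportunity $t$ and ends at an $\ell$-regular time $\tau$.

*Step 3: A successful trial reaches its targets.* By (O1) and Lemma 1(a), $u_t$ is of order $s$. So during the trial the clock changes by $o(1)$, and by Lemma 1(c) so does $\psi$. Hence $W+\psi$ equals its initial value plus $Az+o(1)$.

By (O3) and Lemma 1(b), a node plays each other sub-optimal arm at most $\varepsilon\ell+2$ times during the trial, since all such scores are high. It thus spends at most $\rho\ell$ rounds on those arms.

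The success rule moves $z_v$ towards its target by at least $\beta$ per play of $i$, until it is within $B$ of the target. It then stays within $B$.

In the first $D$ rounds, $z_v\in[-2B,0]$ for $v\ne c$. Also $z_c\le-\beta$ from the first round onwards. Since $W_c+\psi_c\le0$ initially, it afterwards stays below $-\beta+o(1)$. By Lemma 1(b), $c$ never plays $*$ in these rounds. It therefore plays $i$ at least $D-\rho\ell\ge3\rho\ell/\beta$ times, and it comes within $B$ of its target.

In the last $D$ rounds, $z_c\le-2\rho\ell+B$ and $z_a\le\rho\ell+B$. All other neighbours of $a$ have $z_v\le0$, because $b\notin\mathcal N(a)$. Thus
$$W_a+\psi_a\le\varepsilon\ell+C\ln\ell-\rho\ell+2B+o(1)\le-1.$$
So $a$ never plays $*$ in these rounds, and it too comes within $B$ of its target. The same holds for $b$.

Writing $\mathbf 1_v$ for the unit vector at $v$, we conclude that
$$W[\tau]=W[t]+Az^\circ+O(1),\qquad z^\circ=\rho\ell(\mathbf1_a+\mathbf1_b-2\,\mathbf1_c).\tag{8}$$
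Since $a,c,b$ is an induced path, $z^\circ\cdot Az^\circ=-2\rho^2\ell^2$.

*Step 4: Contradiction.* Let $\bar y$ be $T[t]/u_t$ with its coordinates outside $U$ set to zero. Those coordinates were $o(1)$, so Lemma 3 gives
$$|\bar y|=\kappa+o(1),\qquad\bar y\cdot A\bar y=\kappa+o(1).$$
Put $p=\ell\bar y+z^\circ$ and $L=(1+2\varepsilon)\ell$. By (O1), $\bar y_c\ge2\rho$, so $p\ge0$. Also $p$ is supported on $U$, and $|p|=\ell|\bar y|$.

We have $A\bar y\le\mathbf1+W[t]/u_t+o(1)$. By (8) and (O3),
$$Ap-W[\tau]\le\ell\mathbf1-(1-\ell/u_t)W[t]+o(\ell)\le L\mathbf1.$$
So Lemma 5 applies. By (8) and (O2),
$$\begin{aligned}p\cdot Ap-2p\cdot W[\tau]&=\ell^2\,\bar y\cdot A\bar y-z^\circ\cdot Az^\circ-2p\cdot W[t]+O(\ell)\\&\ge(\kappa+2\rho^2-2\varepsilon\kappa-o(1))\,\ell^2.\end{aligned}$$
Letting $s\to\infty$ gives $(1+2\varepsilon)^2\kappa\ge\kappa+2\rho^2-2\varepsilon\kappa$. Since $\kappa\le m$, this implies $2\rho^2\le10m\varepsilon=\rho^2/K$, which is false. ∎

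## Appendix E

*Proof of Theorem 1.* Let $\kappa_i$ be the limit $\kappa$ of Lemma 3. The profiles are bounded, and every limit point $x$ is an equilibrium with $|x|=\kappa_i$.

Suppose that the support of $x$ contains an induced path $a,c,b$. Since $T$ is non-decreasing, there is a sequence of powers of two along which $T_a(s)/s$, $T_b(s)/s$ and $T_c(s)/s$ stay bounded away from zero. Lemma 4 then gives (7), contradicting Lemma 6.

A graph with no induced three-node path is a disjoint union of cliques. This proves (i) and the integrality of $\kappa_i$. Choosing one node from each clique gives $\kappa_i\le\alpha(G)$, and $Ax\ge\mathbf1$ gives $\kappa_i\ge\gamma_f(G)$.

Summing over arms gives the almost sure limit in (ii). The domination in Lemma 1 gives convergence in $L^1$.

Under the hypothesis of (iii), compactness of the set of limit points gives $W_v\to\infty$. By Lemma 1(b), $v$ eventually stops playing $i$. ∎

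*Proof of Theorem 2.* We have
$$W_a-W_c=\sum_{v\in\mathcal N(a)\setminus\mathcal N(c)}S_v-\sum_{v\in\mathcal N(c)\setminus\mathcal N(a)}S_v\le C.$$
Here the first sum is bounded by hypothesis, and the second is bounded below by Lemma 1(d). Likewise $W_b\le W_c+C$.

If $T_c(s)/s$ does not tend to zero, it stays bounded away from zero along some sequence of powers of two. Lemma 4 applied to $c$ then gives (7), contradicting Lemma 6. ∎

## Appendix F

*Proof of Theorem 3.* In this proof, constants depend only on the arms, and $o(1)$ refers to $q\to\infty$.

In either network, every node has more than $q$ samples of each arm after round $K$. Let $\mathcal E$ be the event that all averages $\hat\mu_j^v(t)$, $t\ge K$, lie within $\Delta_{\min}/20$ of their means. By Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le2mK\sum_{k\ge q}e^{-k\Delta_{\min}^2/200}=e^{-\Omega(q)}.$$

Work on $\mathcal E$. If $v$ plays a sub-optimal arm $j$ in round $t+1>K$, then
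$$q\le m_j^v(t)\le\frac{2\ln t}{0.81\,\Delta_j^2}.\tag{9}$$
Such a play therefore requires $t\ge e^{\Omega(q)}$. Moreover, each node makes at most $C\ln t$ sub-optimal plays up to round $t+1$.

Fix a sub-optimal arm $i$, and a part $P_k$ whose guards are non-adjacent. We claim that, for large $q$, no node of $P_k$ plays $i$ after round $K$.

Suppose that some $v\in P_k$ does so in round $t+1$, and take the first such round. Each guard $g\in\{g_k,g_k'\}$ plays $*$ in some round $t'+1$ with $t-C\ln t\le t'\le t$. At that time $m_*^g(t')\ge t'/2$. Comparing its indices gives $\sqrt{2\ln t'/m_i^g(t')}\le1.1\Delta_i+o(1)$, and so
$$q+T_i^g(t)=m_i^g(t)\ge(1-o(1))\,u_t/1.21.$$
Node $v$ sees both guards, and it sees at least $2q$ samples from the other two parts. Hence
$$m_i^v(t)\ge2q+T_i^{g_k}(t)+T_i^{g_k'}(t)\ge(2-o(1))\,u_t/1.21>u_t/0.81.$$
This contradicts (9) and proves the claim.

In $G_q$, the claim applies to all three parts. Every limit equilibrium vanishes on them, so it gives mass one to each guard. Thus $\kappa_i=6$.

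In $G_q^+$, the claim applies to $P_2$ and $P_3$, whose four guards each have mass one. Take distinct $a,b\in P_1$ and $c\in\{g_1,g_1'\}$. Because of the added edge,
$$(\mathcal N(a)\cup\mathcal N(b))\setminus\mathcal N(c)=P_2\cup P_3.$$
By Theorem 2, almost surely on $\mathcal E$, both $g_1$ and $g_1'$ have mass zero. All neighbours of each node of $P_1$ then have mass zero, so each node of $P_1$ has mass one. Thus $\kappa_i=q+4$.

Since $\kappa_i\le m$ and $m\,\mathbb P(\mathcal E^c)\to0$, the values of $\bar\kappa$ follow from Theorem 1(ii). ∎
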